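# Tight multi-criteria approximation for resource constrained shortest paths with budgets on time windows

Claude

*Autonomous unpublished manuscript*

**Abstract** We study resource constrained shortest paths in networks without negative cycles, whose arcs carry time periods that never decrease along a path. The number $d$ of resources is a constant, but the number of budgets is arbitrary. Each budget limits the consumption of one resource during at most $q$ time windows. For all constants $d$ and $q$ we determine how far the budgets must be relaxed so that a path of at most the optimal cost can be found in polynomial time. If $P\neq NP$ and weights are encoded in binary, the infimum of the achievable factors is $q$ for one resource and $2q$ for two or more. In particular, one resource with any number of single-window budgets admits a multi-criteria approximation scheme. The scheme also handles lower limits on this resource in acyclic networks, and a constant number of further resources with shift-invariant budgets over a horizon given in unary. Under the Exponential Time Hypothesis, the exponent of its running time is optimal up to a logarithmic factor.

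**Keywords** resource constrained shortest path · multi-criteria approximation · time windows · approximation threshold

## 1 Introduction

The RESOURCE CONSTRAINED SHORTEST PATH problem (RCSPP) asks for a cheapest $s$–$t$ path that respects $k$ linear budgets. Horváth and Kis [13] proved two complementary theorems about it. For constant $k$, a fully polynomial scheme finds a path of at most the optimal cost that exceeds no budget by more than a factor $1+\varepsilon$. For $k$ part of the input, no such scheme exists unless $P=NP$, and their proof excludes even the factor $2-\varepsilon$.

In that model every budget has its own weight function. In scheduling applications, however, there are typically few quantities, such as flying time, duty time or energy, and many limits, because each quantity is restricted over many stretches of time. In this paper we separate the number of resources from the number of budgets, and we determine the approximability of the resulting problem.

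An instance of the WINDOWED RCSPP consists of a directed graph $D=(V,A)$ with $n$ nodes, distinct nodes $s$ and $t$, costs $c:A\to\mathbb Q$ without negative cycles, and weight functions $w_1,\dots,w_d:A\to\mathbb Q_{\ge0}$, called *resources*. Every arc $a$ has a *period* $\tau(a)\in\{1,\dots,H\}$, and $\tau(a)\le\tau(a')$ whenever $a'$ starts where $a$ ends. A *window* is a nonempty set of consecutive periods. For a path $P$ and a set $S$ of periods, let
$$w_r(P,S)=\sum_{a\in P:\ \tau(a)\in S}w_r(a).$$
The instance lists any number of *budgets* $(r,S,L)$, where $L>0$ and $S$ is a union of at most $q$ windows. The problem is
$$\min\{c(P):\ P\text{ is an }s\text{–}t\text{ path and }w_r(P,S)\le L\text{ for every budget }(r,S,L)\}.\tag{1}$$

Where this is stated explicitly, we also allow *demands* $w_r(P,I)\ge L$ on single windows $I$. A resource is *rolling* if it has no demands and each of its budgets is imposed, with the same limit, on all windows of some length. Examples are a limit on every seven consecutive days, or an ordinary budget on the whole horizon. The size of the instance is denoted by $N$, with $H$ written in unary and all other numbers in binary. The unary encoding matters only for rolling resources, since otherwise periods without arcs can be deleted.

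A *$(1;\alpha)$-approximation algorithm*, $\alpha\ge1$, returns for every feasible instance an $s$–$t$ path $P$ of at most the optimal cost, with $w_r(P,S)\le\alpha L$ for all budgets and $w_r(P,I)\ge L/\alpha$ for all demands. This is the $(1;\alpha,\dots,\alpha)$ guarantee of [13].

The model contains both cases of [13]. For $H=1$ it is the RCSPP with $d$ weight functions. The hard instances of [13] have $d=1$ and $q=2$: each vertex of a VERTEX COVER instance gets a period, and each edge gets a budget on two periods. If $q$ is unrestricted, then every acyclic RCSPP instance can be written with $d=1$, by subdividing each arc into $k$ arcs with periods of their own.

**Related work** Approximation schemes for one budget go back to Hassin [10], and for constantly many budgets to Papadimitriou and Yannakakis [16]. Armbruster et al. [1] add logarithmically many budgets to packing dynamic programs. For arbitrary $k$, Li et al. [15] obtain a polylogarithmic violation in quasi-polynomial time. Bamas et al. [2] obtain the violation $O(n^{\varepsilon}\varepsilon^{-2}\log k)$ at optimal cost in randomized polynomial time. Carlson et al. [4] prove a lower bound of nearly $\log^2 n$, under an assumption stronger than $P\ne NP$. These results do not use any temporal structure of the budgets.

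Such structure has been studied for knapsack problems. Gao et al. [8] treat budgets on prefixes of the horizon. In unsplittable flow on a path, the items are intervals and the budgets are points, which is the transpose of our setting. There Bansal et al. [3] gave a quasi-polynomial scheme that guesses consumption profiles at the cuts of a recursion, and Grandoni et al. [9] gave a polynomial one. In these problems items can be discarded, whereas the arcs of a path cannot.

**Our results** We begin with the negative results. The Exponential Time Hypothesis (ETH) [14] states that, for some constant $\theta>0$, 3-SAT with $\nu$ variables cannot be solved in time $2^{\theta\nu}$ times a polynomial.

**Theorem 1** *The following hold even for acyclic graphs with zero costs.*

*a) Let $q\ge1$ and $0<\varepsilon<1$ be fixed. Unless $P=NP$, there is no polynomial time $(1;2q-\varepsilon)$-approximation algorithm for $d=2$. If $q\ge2$, there is no polynomial time $(1;q-\varepsilon)$-approximation algorithm for $d=1$ either.*

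*b) For $d=q=1$ and weights in $\{0,1\}$, no $(1;1+\varepsilon)$-approximation scheme is fully polynomial unless $P=NP$, and none runs in time $f(\varepsilon)N^{o(1/\varepsilon)}$ unless ETH fails.*

*c) If two resources may have demands, then there is no polynomial time $(1;\alpha)$-approximation algorithm for any constant $\alpha$, unless $P=NP$.*

Our main results are two deterministic algorithms that match these bounds. In both, $0<\varepsilon\le1/2$.

**Theorem 2** *Let $q=1$, and let the resources $2,\dots,d$ be rolling. Resource 1 may have arbitrary budgets and, if $D$ is acyclic, arbitrary demands. Then there is a $(1;1+\varepsilon)$-approximation algorithm with running time $N^{O(d\varepsilon^{-1}\log(1/\varepsilon))}$.*

**Theorem 3** *Let $q=1$, and let all $d$ resources have arbitrary budgets but no demands. Then there is a $(1;2+\varepsilon)$-approximation algorithm with running time $N^{O(d\log(1/\varepsilon))}$.*

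For general $q$, replace every budget by at most $q$ single-window budgets with the same limit, and run these algorithms with $\varepsilon/q$. The optimal path stays feasible, and the violation factor is multiplied by at most $q$. With Theorem 1 a) we obtain the following.

**Corollary 1** *Let $d$ and $q$ be constants and assume $P\ne NP$. The infimum of the factors $\alpha$ for which (1) has a polynomial time $(1;\alpha)$-approximation algorithm is $q\cdot\min\{d,2\}$.*

Like the scheme of [3], the proof of Theorem 2 cuts the horizon recursively and guesses the consumption on both sides of each cut. The difficulty is the size of the guess. Approximating all sums that end at a prescribed point of a sequence of length $T$ takes $\Omega(\log^2T)$ bits, even for 0–1 sequences (Datar et al. [6]). Our key step, Proposition 3, shows that $O(\log T)$ bits suffice, for fixed accuracy, at a point drawn at random in proportion to the consumption. The telescoping sum of logarithms in its proof is similar in spirit to that of Fakcharoenphol et al. [7].

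## 2 Proof of Theorem 1

All three parts use one network. It follows the classical simulation of a tape by two stacks.

Let $\varphi$ be a 3-CNF formula with $\nu$ variables and $\mu$ clauses, and let $1\le g\le\nu$. Split the variables into $g$ groups. After adding dummy variables, each group has $Q=2^{\lceil\nu/g\rceil}$ truth assignments, numbered $1,\dots,Q$.

The horizon consists of $\mu$ *rows*. A row consists of $2g$ *slots*, and a slot consists of $Q$ periods, called its positions $1,\dots,Q$ in temporal order. The slots of an odd row are named $1^+,1^-,\dots,g^+,g^-$ in this order. In an even row the order of the names is reversed.

In every row, the two slots of group $i$ are crossed by $Q$ parallel routes, each having one arc per period. Route $v$ has two *marked* arcs: one at position $v$ of slot $i^+$, and one at position $Q+1-v$ of slot $i^-$. We duplicate the nodes and routes of row $j$ to store one bit, telling whether the routes chosen so far in this row satisfy clause $j$. A path can leave the row only if this bit is set.

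Call this network $D(\varphi,g)$. Its size is polynomial in $\nu$, $\mu$ and $Q$. Its $s$–$t$ paths correspond to the sequences $\sigma_1,\dots,\sigma_\mu$ of truth assignments in which $\sigma_j$ satisfies clause $j$.

*Turn* $j$ is the boundary between rows $j$ and $j+1$. For $1\le u\le2g$, the $u$th slot before a turn and the $u$th slot after it have the same name. For $1\le z<Q$, consider the window from position $z+1$ of the former slot to position $z$ of the latter. We call it a *test of depth $u$*. It contains the $2(u-1)$ marks of a path in the slots strictly between these two. It may also contain one *outer* mark in each of the two slots.

**Proposition 1** *If $\varphi$ is satisfiable, then some $s$–$t$ path has exactly one outer mark in every test. Otherwise, every $s$–$t$ path has two outer marks in some test, and no outer mark in some test.*

*Proof* Let the marks in the earlier and the later slot be at positions $y$ and $y'$. The test with parameter $z$ contains the first mark if and only if $y>z$, and the second if and only if $y'\le z$. If $y=y'$, it contains exactly one. This proves the first claim, by using one satisfying assignment in all rows.

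If $\varphi$ is unsatisfiable, then every path has $\sigma_j\ne\sigma_{j+1}$ for some $j$, say on group $i$. At turn $j$ we then have $y>y'$ for one of the names $i^+,i^-$, and $y<y'$ for the other. Take $z=y'$ in the first case and $z=y$ in the second. $\square$

*Proof of part b)* Give weight 1 to the marked arcs and weight 0 to the others. Put the limit $2u-1$ on every test of depth $u$. If $\varphi$ is satisfiable, the instance is feasible. Otherwise every path violates some budget by a factor $2u/(2u-1)>1+1/(4g)$. Hence a scheme run with $\varepsilon=1/(4g)$ decides $\varphi$.

For $g=\nu$ the instance has polynomial size, which proves the first claim. For constant $g$ we have $N\le|\varphi|^{O(1)}2^{O(\nu/g)}$. A running time $f(\varepsilon)N^{o(1/\varepsilon)}$ would therefore contradict ETH once $g$ is large enough. $\square$

For the other parts let $g=\nu$, and let $R\ge2$ be an integer constant. Odd turns use resource 1 and even turns use resource 2. In the resource of a turn, the marked arcs of the $u$th slot on either side get weight $R^u$. All remaining weights are zero. The two turns bounding a row use different resources, so this is well defined.

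We measure every test in the resource of its turn. With one outer mark, a test of depth $u$ has weight
$$L_u=R^u+2\sum_{i=1}^{u-1}R^i<\frac{R+1}{R-1}R^u.$$
With two outer marks, and with none, its weight is respectively
$$L_u+R^u>\Big(2-\frac2{R+1}\Big)L_u,\qquad L_u-R^u<\frac2{R+1}L_u.\tag{2}$$

*Proof of part c)* Put the demand $L_u$ on every test of depth $u$, take $R\ge2\alpha$, and apply Proposition 1 and (2). $\square$

*Proof of part a)* Let $\gamma=1/(4q+4)$. By the results of Håstad [11] and Zuckerman [17], we can compute from $\varphi$ in polynomial time a graph $G$ on $m$ vertices with the following property. Its independence number is at least $m^{1-\gamma}$ if $\varphi$ is satisfiable, and at most $m^\gamma$ otherwise. The independence number is multiplicative under the lexicographic product. Replacing $G$ by a power of polynomial size, we may thus assume $m\ge\max\{16\nu^2,16^q\}$.

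As in Chekuri and Khanna [5], we put budgets on cliques and use Ramsey's theorem. We have $m^{1/2-\gamma}\ge2^qm^{q\gamma}\ge(m^\gamma+1)^q$. Hence, if $\varphi$ is unsatisfiable, every set of at least $m^{1/2-\gamma}$ vertices contains a $q$-clique.

For $d=2$, chain $m$ copies of $D(\varphi,\nu)$ in consecutive parts of the horizon, one for each vertex of $G$. Each copy can be bypassed by an arc of zero weight in its first period. Store a counter in the nodes, so that an $s$–$t$ path must traverse exactly $\lceil m^{1-\gamma}\rceil$ copies.

The *class* of a test is the pair formed by its resource and its depth. There are at most $4\nu\le\sqrt m$ classes. For every $q$-clique, every class $(r,u)$, and every choice of one test of this class in each of the $q$ copies, create a budget for resource $r$ on the union of these tests, with limit $L_u$. The number of budgets is polynomial.

If $\varphi$ is satisfiable, traverse the copies of an independent set along the path of Proposition 1. Every clique contains at most one traversed copy, so all budgets hold.

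If $\varphi$ is unsatisfiable, every traversed copy has a test with two outer marks. At least $m^{1/2-\gamma}$ copies have such a test in a common class, and $q$ of them form a clique. By (2), some budget is violated by a factor greater than $q(2-2/(R+1))$. This exceeds $2q-\varepsilon$ for $R\ge2q/\varepsilon$.

For $d=1$, replace each copy by one arc of weight 1, and put the limit 1 on the periods of every $q$-clique. If $\varphi$ is satisfiable, the instance is feasible. Otherwise every path has weight $q$ on some clique. $\square$

The proof for $d=2$ uses exponentially large weights. For $q=1$ one can instead use the single network $D(\varphi,\lceil\sqrt\nu\,\rceil)$. Then $N=2^{\Theta(\sqrt\nu)}$ and the weights are polynomial in $N$, so under ETH the factor $2-\varepsilon$ is impossible for polynomially bounded weights as well.

## 3 Proof of Theorem 2

In this section and the next, logarithms are binary, and $\delta=2^{-\kappa}$ is the power of two with $\varepsilon/200<\delta\le\varepsilon/100$.

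We first pass to a *layered graph*. Let $T=nH$, and take copies $V_0,\dots,V_T$ of $V$, keeping only $s$ in $V_0$ and only $t$ in $V_T$. The arcs from $V_{i-1}$ to $V_i$ form *step* $i$. They are copies of the arcs of period $\lceil i/n\rceil$, together with a waiting arc of zero cost and weight at every node. Windows become intervals of steps.

Every $s$–$t$ path of $D$ appears in the layered graph. Conversely, an $s$–$t$ path of the layered graph gives a walk of $D$ with the same cost and the same weights in every period. If $D$ is acyclic, this walk is a path. Otherwise there are no demands, and deleting cycles increases neither the cost nor any weight. So it suffices to work in the layered graph.

Scale the weights and limits so that all weights are integers. Let $W\ge1$ be an upper bound, of polynomial encoding length, on the weight of any path. Put $\eta=\delta/(2T)$, so that $(1+\eta)^T\le1+\delta$. Let $\Gamma$ consist of $0$ and the powers $1,1+\eta,(1+\eta)^2,\dots$ up to the first one above $2W$. Its size is polynomial in $N$ and $1/\delta$. We write $\lceil y\rceil_\Gamma$ for the least element of $\Gamma$ that is at least $y$. If $y=0$ or $1\le y\le2W$, then $\lceil y\rceil_\Gamma\le(1+\eta)y$.

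### 3.1 Rolling resources

The budgets of a rolling resource can be built into the graph.

**Proposition 2** *Given a layered graph and a rolling resource, we can construct a layered graph that is larger by a factor $T^{O(\kappa/\delta)}$, in time polynomial in $N$ and this size bound, with the following properties. Every $s$–$t$ path that satisfies the budgets of the resource has a copy in the new graph. Every $s$–$t$ path of the new graph is a copy of a path that violates them by a factor at most $1+7\delta$.*

*Proof* For $1\le\lambda\le H$, let $\rho(\lambda)$ be the minimum of $\lceil\lambda/\lambda'\rceil L$ over the budgets of the resource, where $\lambda'$ is the window length and $L$ is the limit. The function $\rho$ is nondecreasing, and $\rho(\lambda)\le\lambda\rho(1)$. A path satisfies the budgets if and only if, for every $\lambda$, it has weight at most $\rho(\lambda)$ in any $\lambda$ consecutive periods.

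Round the weights down to multiples of $\delta\rho(1)/T$. A path loses at most $\delta\rho(1)$ in total. Let $Y_i$ be its rounded weight up to the end of period $i$, with $Y_0=0$. For $0\le j\le\lceil\log H\rceil$, define
$$\sigma_j=2^j\rho(1),\qquad\lambda_j=\max\{\lambda\le H:\rho(\lambda)\le\sigma_j\},$$
and let $\lambda_j=1$ for $j<0$.

We describe an automaton that reads a path arc by arc. It keeps the running total of the rounded weights, and rejects if this exceeds $H\rho(1)$. At the end of period $i$ it holds $Y_i$ and, for each $j$, the list of the numbers
$$\widehat Y_{j,i'}=\delta\sigma_j\left\lfloor Y_{i'}/(\delta\sigma_j)\right\rfloor,$$
where $i'$ ranges over the nonnegative multiples of $\lambda_{j-\kappa}$ in $[i-\lambda_j,i]$.

It then makes one check for every $\lambda\le i$. Let $j\ge0$ be least with $\rho(\lambda)\le\sigma_j$, so that $\lambda\le\lambda_j$ and $\sigma_j\le2\rho(\lambda)$. Let $i'$ be the least multiple of $\lambda_{j-\kappa}$ with $i'\ge i-\lambda$. If $j<\kappa$, then $i'=i-\lambda$. Otherwise $\rho(\lambda_{j-\kappa})\le\delta\sigma_j<\rho(\lambda)$, so $i'-(i-\lambda)<\lambda_{j-\kappa}<\lambda$. In both cases $\widehat Y_{j,i'}$ is stored. The automaton rejects unless
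$$Y_i-\widehat Y_{j,i'}\le\rho(\lambda)+\delta\sigma_j.$$

A feasible path passes all checks. Conversely, if the checks so far have been passed, then
$$Y_i-Y_{i-\lambda}\le(1+6\delta)\rho(\lambda).$$
We prove this by induction on $\lambda$. The check gives $Y_i-Y_{i'}\le(1+2\delta)\rho(\lambda)$. The difference $Y_{i'}-Y_{i-\lambda}$ is zero if $j<\kappa$. Otherwise, by induction, it is at most $(1+6\delta)\delta\sigma_j\le4\delta\rho(\lambda)$. Adding back the rounding loss gives the factor $1+7\delta$.

It remains to count the states that can be reached without rejection. Given $Y_i$, list $j$ is a nondecreasing sequence of at most $\lambda_j/\lambda_{j-\kappa}+1$ terms. Since $Y_i-Y_{i'}\le2\sigma_j$, its terms come from a set of at most $2/\delta+2$ values. So the number of possibilities for all lists together is at most
$$\prod_j\left(\frac{3\lambda_j}{\lambda_{j-\kappa}}\right)^{2/\delta+2}\le\left(3^{\log H+2}H^\kappa\right)^{2/\delta+2}.$$
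The running total and $Y_i$ take $O(HT/\delta)$ values each. The required graph is the reachable part of the product of the layered graph with the automaton, with its last layer merged into one node. $\square$

We apply Proposition 2 to the resources $2,\dots,d$. From now on only $w=w_1$ remains.

### 3.2 Cuts with short descriptions

For a sequence $(x_i)$ we write $x[i,j]=x_i+\dots+x_j$. A round bracket excludes the corresponding end, as in $x(i,j]=x_{i+1}+\dots+x_j$. A *profile* is a function $f:\{0,\dots,T\}\to\mathbb Q_{\ge0}$ with $f(0)=1$.

**Proposition 3** *A family $\mathcal F$ of $T^{O(\kappa/\delta)}$ profiles with the following property can be listed in time $T^{O(\kappa/\delta)}$. For every nonnegative sequence $x_1,\dots,x_\ell$ with $1\le\ell\le T$, there are an index $p$ and profiles $f,g\in\mathcal F$ such that*
$$x(p,\ell]\le2x[1,p],\qquad x[1,p)\le2x[p,\ell],\tag{3}$$
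*and, for all $1\le i\le p\le j\le\ell$,*
$$|x_pf(j-p)-x[p,j]|\le\delta x[p,j],\qquad|x_pg(p-i)-x[i,p]|\le\delta x[i,p].\tag{4}$$

*Proof* For the zero sequence any choice works. Otherwise scale the sequence so that its sum is 1, and extend it periodically. Let $X_i$, $i\in\mathbb Z$, be its partial sums, with $X_0=0$ and $X_{i+\ell}=X_i+1$. For real $y$ and $0\le r\le1$, define
$$\pi(y)=\min\{i:X_i\ge y\},\qquad G(y,r)=\log\big(1+\pi(y+r)-\pi(y)\big).$$
The function $G(\cdot,r)$ has period 1 and takes values in $[0,\log(T+1)]$. Let $\overline G(r)$ be its mean.

Put $K=4/\delta$ and $h=\lceil\log(20T)\rceil$. For $l=0,\dots,h-1$, divide $[2^{-l-1},2^{-l}]$ into $K$ equal *cells of level $l$*. Let
$$2^{-h}=r_0<r_1<\dots<r_{Kh}=1$$
be the endpoints of all cells. Then $r_{m+1}\le(1+1/K)r_m$.

*Choice of the cut.* For $z\in(0,1)$ and a cell $[r_m,r_{m+1}]$ of level $l$, let
$$b_m(z)=G(z,2^{-l})-G(z+r_m,\,r_{m+1}-r_m).$$
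This is nonnegative, because $\pi$ is nondecreasing. Choose $z$ uniformly at random. By periodicity, the shift by $r_m$ does not change the mean of the second term. Since $2K$ is a power of two, the following sum telescopes:
$$\mathbb E\sum_mb_m(z)=K\sum_{l=0}^{h-1}\left(\overline G(2^{-l})-\overline G\Big(\frac{2^{-l}}{2K}\Big)\right)\le K\log(2K)\log(T+1)=:B.$$
Consequently, each of the following events has probability at most $1/10$:

- $\sum_mb_m(z)>10B$;
- the same sum, for the reversed sequence and the point $1-z$, exceeds $10B$;
- $z$ is within distance $2^{-h}$ of some $X_i$.

The first two bounds follow from Markov's inequality, and the third from $2\ell\,2^{-h}\le1/10$. Since $3/10<1/3$, some $z\in[1/3,2/3]$ avoids all three events. Fix it and let $p=\pi(z)$. Then $X_{p-1}<z<X_p$, which gives (3). Moreover, $x_p\ge X_p-z\ge r_0$.

*Encoding.* The numbers $e_l=\lceil G(z,2^{-l})\rceil$ form a nonincreasing sequence of $h$ integers between $0$ and $h$. There are at most $4^h$ such sequences.

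For a cell $[r_m,r_{m+1}]$ of level $l$, write $G_m=G(z+r_m,r_{m+1}-r_m)$. The interval
$$[\pi(z+r_m)-p,\ \pi(z+r_{m+1})-p]$$
contains $2^{G_m}$ integers, so it contains a multiple $o_m$ of $2^{\lfloor G_m\rfloor}$. Also $0\le o_m<2^{e_l}$. Hence $o_m$ is determined by the first $e_l-\lfloor G_m\rfloor\le b_m(z)+2$ of its $e_l$ binary digits.

Writing these digits with separators, we encode all numbers $o_m$ by the sequence $(e_l)$ and a word of length at most $10B+3Kh$ over three letters. We add two items to this code:

- a multiple $\theta\in[0,1]$ of $1/K$ within $1/K$ of $(z-X_{p-1})/x_p$;
- an endpoint $r^*\in\{r_0,\dots,r_{Kh}\}$ within a factor $1+1/K$ of $x_p$.

The number of codes is $2^{O(B+Kh)}=T^{O(\kappa/\delta)}$.

*Decoding.* Given a code, let $m(j)$ be the number of indices $m$ with $o_m\le j$. Define $f(0)=1$ and
$$f(j)=\theta+r_{m(j)}/r^*\qquad(1\le j\le T).$$
Let $\mathcal F$ consist of the profiles of all well-formed codes.

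Consider the code constructed above. Let $p<p+j\le\ell$, and put $y=X_{p+j}-z$ and $m=m(j)$. Then $r_0\le y\le1$, and the sequence $(o_m)$ is nondecreasing.

- If $m\ge1$, then $\pi(z+r_{m-1})\le p+o_{m-1}\le p+j$, so $y\ge r_{m-1}$.
- If $m<Kh$, then $\pi(z+r_{m+1})\ge p+o_m>p+j$, so $y<r_{m+1}$.

In all cases $r_m$ is within a factor $1+1/K$ of $y$. Now
$$\frac{x[p,p+j]}{x_p}=\frac{z-X_{p-1}}{x_p}+\frac y{x_p},$$
and this ratio is at least 1. So $f(j)$ approximates it with relative error at most
$$1/K+(1+1/K)^2-1\le4/K=\delta.$$
This is the first inequality of (4). The second follows by applying the same encoding to the reversed sequence and the point $1-z$, which selects the same term $x_p$. $\square$

### 3.3 Dynamic programming algorithm

Add an arc entering $s$ as step $0$ and an arc leaving $t$ as step $T+1$, both of zero cost and weight.

A *state* is a tuple $\sigma=(\alpha,\beta,M,f,g)$, where $\alpha$ and $\beta$ are arcs of steps $a<b$, $M\in\Gamma$, and $f,g\in\mathcal F$. It stands for a path from the head of $\alpha$ to the tail of $\beta$ of weight about $M$. The profile $f$ describes the sums starting at $\alpha$, and $g$ describes the sums ending at $\beta$. The state is *empty* if $b=a+1$, the arc $\beta$ starts where $\alpha$ ends, and $M=0$.

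A *split* of $\sigma$ consists of an arc $\gamma$ of a step $p$ with $a<p<b$, and of two states
$$\sigma_1=(\alpha,\gamma,M_1,f,g'),\qquad\sigma_2=(\gamma,\beta,M_2,f',g).$$
It must satisfy the following conditions.

**(S1)** $M=\lceil M_1+w(\gamma)+M_2\rceil_\Gamma$.

**(S2)** $M_2\le3(M_1+w(\gamma))$ and $M_1\le3(M_2+w(\gamma))$.

**(S3)** If $a\ge1$, then for all $p\le j<b$,
$$|w(\alpha)f(j-a)-Z_j|\le3\delta Z_j,\quad\text{where }Z_j=w(\alpha)+M_1+w(\gamma)f'(j-p).$$
If $b\le T$, then for all $a<i\le p$,
$$|w(\beta)g(b-i)-Z'_i|\le3\delta Z'_i,\quad\text{where }Z'_i=w(\beta)+M_2+w(\gamma)g'(p-i).$$

**(S4)** For all $a<i\le p\le j<b$, the estimate
$$E_{ij}=w(\gamma)\big(g'(p-i)+f'(j-p)-1\big)$$
is at most $(1+2\delta)L$ for every budget $L$ on $[i,j]$, and at least $(1-2\delta)L$ for every demand $L$ on $[i,j]$.

The *fragments* of a state are defined recursively. An empty state has the path without arcs as its fragment. A split of $\sigma$ yields all concatenations of a fragment of $\sigma_1$, the arc $\gamma$, and a fragment of $\sigma_2$. A state with $a=0$ and $b=T+1$ is *final*, and its fragments are $s$–$t$ paths. Algorithm 1 computes the minimum cost $\chi(\sigma)$ of a fragment of each state.

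---
**Algorithm 1** Dynamic program for one resource with arbitrary windows

1. Set $\chi(\sigma)\leftarrow0$ for the empty states, and $\chi(\sigma)\leftarrow\infty$ for the others.
2. **for** every state $\sigma$, in increasing order of $b-a$, **do**
3. &emsp;**for** every split $(\gamma,\sigma_1,\sigma_2)$ of $\sigma$ **do**
4. &emsp;&emsp;$\chi(\sigma)\leftarrow\min\{\chi(\sigma),\ \chi(\sigma_1)+c(\gamma)+\chi(\sigma_2)\}$
5. **return** a cheapest fragment of a final state, found by backtracking.
---

**Proposition 4** *Every $s$–$t$ path that satisfies the budgets and demands of $w$ is a fragment of a final state.*

*Proof* Let $x_i$ be the weight of the path in step $i$. Start with $a=0$, $b=T+1$ and arbitrary profiles. While $b>a+1$, apply Proposition 3 to $x_{a+1},\dots,x_{b-1}$ to choose $p$, $f'$ and $g'$, and recurse on both sides. Define the numbers $M$ from the bottom up by (S1). Each has undergone at most $T$ successive roundings, so $x(a,b)\le M\le(1+\delta)x(a,b)$. Together with (3), this gives (S2).

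If $a\ge1$, then $f$ was chosen when a larger interval was cut at $a$. By (4), $x_af(j-a)$ approximates $x[a,j]$ with relative error at most $\delta$. So does $Z_j$. Their difference is thus at most $2\delta x[a,j]\le3\delta Z_j$. The other half of (S3) is symmetric. Finally, (4) gives $|E_{ij}-x[i,j]|\le2\delta x[i,j]$, which implies (S4). $\square$

Condition (S3) checks one approximate profile against another, so errors could accumulate along the recursion. Condition (S2) makes them decay geometrically.

**Proposition 5** *Every fragment of a final state satisfies the budgets and demands of $w$ up to a factor $1+\varepsilon$.*

*Proof* Consider a fragment of any state $(\alpha,\beta,M,f,g)$. Let $x_a,\dots,x_b$ be the weights of $\alpha$, of the arcs of the fragment, and of $\beta$. Induction on $b-a$ and (S1) give
$$x(a,b)\le M\le(1+\eta)^{b-a-1}x(a,b)\le(1+\delta)x(a,b).\tag{5}$$
We claim that if $a\ge1$, then
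$$|x_af(j-a)-x[a,j]|\le\delta\big(4x_a+24x(a,j]\big)\qquad(a\le j<b).\tag{6}$$

Again we use induction on $b-a$. The case $j=a$ is trivial, and it covers the empty states. Otherwise take the split that produced the fragment. For $j<p$, the claim is the induction hypothesis for $\sigma_1$. For $j\ge p$, (S2) and (5) give
$$x(p,j]\le M_2\le3(M_1+x_p)\le4x(a,p].$$
Hence $x(p,j]\le\frac45x(a,j]$. By (5) for $\sigma_1$ and (6) for $\sigma_2$,
$$|Z_j-x[a,j]|\le\delta\big(4x(a,p]+24x(p,j]\big)\le20\delta\,x(a,j].$$
In particular $Z_j\le\frac43x[a,j]$, so (S3) gives $|x_af(j-a)-Z_j|\le4\delta x[a,j]$. The sum of the last two error bounds is the right-hand side of (6). The mirror image of (6) holds for $g$ by symmetry.

Now take a fragment of a final state and a window $[i,j]$. Descend through the splits, always entering the side that contains $[i,j]$, until a split has its step $p$ in $[i,j]$. Condition (S4) is imposed on the window at this split. By (6) for $\sigma_2$ and its mirror image for $\sigma_1$,
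$$|E_{ij}-x[i,j]|\le24\delta\big(x[i,p]+x[p,j]\big)\le48\delta\,x[i,j].$$
Since $\delta\le\varepsilon/100$, for a budget and for a demand we get, respectively,
$$x[i,j]\le\frac{1+2\delta}{1-48\delta}L\le(1+\varepsilon)L,\qquad x[i,j]\ge\frac{1-2\delta}{1+48\delta}L\ge\frac L{1+\varepsilon}.\qquad\square$$

By Propositions 2 and 4, a copy of an optimal path is among the fragments over which Algorithm 1 minimizes. Costs are never rounded, so the returned path costs at most the optimum. By Propositions 2 and 5, it meets all constraints up to the factor $1+\varepsilon$.

The numbers of states and splits are polynomial in $|\Gamma|$, $|\mathcal F|$ and the size of the graph. Each split is checked in polynomial time. The total running time is $N^{O(d\kappa/\delta)}$, which proves Theorem 2.

## 4 Proof of Theorem 3

Proposition 3 chooses the cut to suit one resource. Here we use fixed cuts that are common to all resources.

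Take the layered graph of Section 3, padded with waiting arcs so that $T=2^h$, and define $\Gamma$ for this $T$. The interval $[1,T]$ is the *block* of depth 0. The two halves of a block of depth $j<h$ are blocks of depth $j+1$. We describe the data for one resource $w$; the dynamic program keeps them for all $d$ resources at once.

For a nonempty interval $J$ of steps, let $\rho(J)$ be the minimum of $W$ and the limits of the budgets of $w$ whose windows contain $J$. Let $\rho(\emptyset)=0$. Then $\rho$ is monotone under inclusion, and a feasible path has weight $x(J)\le\rho(J)$ on every interval $J$.

Every window is a single step, or the union of a suffix of a block and a prefix of a block. It therefore suffices to find a path of at most the optimal cost with
$$x(J)\le(1+4\delta)\rho(J)\quad\text{for every prefix or suffix }J\text{ of a block}.\tag{7}$$
Such a path violates each budget by a factor at most $2+8\delta\le2+\varepsilon$.

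A block has up to $h$ ancestors, and we need the weight that precedes it in each of them. Storing all these numbers accurately would take too many bits. Rounding all of them coarsely at every level would accumulate too much error. We therefore keep only $O(\sqrt h)$ numbers accurate, and round each of the others coarsely just once.

*Contexts.* Let $B$ be a block of depth $j$, and let $B_0\supset\dots\supset B_j=B$ be the blocks containing it. For $i\le i'\le j$, let $J_{i,i'}$ be the set of steps of $B_i$ that precede $B_{i'}$. Put $e=\lceil\sqrt h\,\rceil$ and $i^+=e\lceil i/e\rceil$. Each index $i\le j$ has an interval and a unit.

- If $i<i^+\le j$, the index is *frozen* in $B$. Its interval is $J=J_{i,i^+}$, and its unit is $\delta\rho(J)$.
- Otherwise its interval is $J=J_{i,j}$, and its unit is $\delta\rho(J)/h$.

A *left context* of $B$ is a vector $(y_0,\dots,y_j)$ in which every $y_i$ is a multiple of its unit and lies in $[0,2\rho(J)]$. At most $2e+1$ indices are not frozen. So the number of left contexts of a block is at most
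$$(2/\delta+1)^{h+1}(2h/\delta+1)^{2e+1}=T^{O(\kappa)}.$$
*Right contexts* are defined symmetrically.

*The recursion.* A state consists of a block, the two end nodes of a path across it and, for each resource, a number $M\in\Gamma$, a left context and a right context.

To split a state, choose a middle node and, for each resource, numbers $M_1,M_2\in\Gamma$ for the two halves with $M=\lceil M_1+M_2\rceil_\Gamma$. The left context of a half is obtained as follows.

1. Entries that are frozen in the parent are copied.
2. To every other entry we add $0$ for the left half and $M_1$ for the right half. We then round it up to a multiple of its unit in that half.
3. A last entry $0$ is appended.

Right contexts are treated symmetrically. The split is discarded if an entry leaves its range.

For a block $B_h$ consisting of one step, let $U_i=y_i+y_{i^+}$ if $i$ is frozen, and $U_i=y_i$ otherwise. An arc $\gamma$ between the two end nodes is accepted if, for each resource, $M=\lceil w(\gamma)\rceil_\Gamma$,
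$$U_i+w(\gamma)\le(1+4\delta)\rho(J_{i,h}\cup B_h)\qquad(0\le i\le h),\tag{8}$$
and the symmetric inequalities hold for the right context.

Working from the bottom up, we compute the cheapest path that can be derived for each state. We return the cheapest one over all states of the block $[1,T]$, whose contexts are necessarily $(0)$. This takes time $N^{O(d\kappa)}$.

*Correctness.* In any derivation, $M$ lies between $x(B)$ and $(1+\delta)x(B)$. By induction from the root, every context entry is at least the weight of its interval. For a frozen index, $J_{i,h}$ is the disjoint union of $J_{i,i^+}$ and $J_{i^+,h}$. Hence $U_i\ge x(J_{i,h})$ for all $i$. Every nonempty prefix of a block has the form $J_{i,h}\cup B_h$, so (8) and its mirror image imply (7).

Conversely, take an optimal path, and compute its numbers $M$ and its contexts by the rules above. By induction and the monotonicity of $\rho$, an entry with interval $J$ in a block of depth $j$ satisfies
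$$y_i\le(1+\delta)x(J)+\begin{cases}(j-i)\,\delta\rho(J)/h&\text{if }i\text{ is not frozen},\\2\delta\rho(J)&\text{if }i\text{ is frozen}.\end{cases}$$
So no entry leaves its range. Moreover,
$$U_i\le(1+\delta)x(J_{i,h})+3\delta\rho(J_{i,h}),$$
which gives (8). The optimal path is therefore among those over which we minimize. $\square$

## 5 Final remarks

Theorem 2 applies to any sequential decision problem with polynomially many states. We mention two examples.

The first is a knapsack problem with ordered items and arbitrarily many capacities on intervals of items. Choosing or skipping each item in turn is a path in an acyclic graph. So the optimal profit can be attained in polynomial time with all capacities enlarged by the factor $1+\varepsilon$. For the general multi-dimensional knapsack problem this is impossible unless $P=NP$ [13].

The second is a processor with an explicitly given set of modes, where the speed and the cost of running or switching modes are specified separately for each period. Preemptive jobs with release dates and deadlines can be scheduled if and only if every window offers at least the total work of the jobs confined to it (Horn [12], after rescaling time). These conditions are demands on one resource. Theorem 2 thus yields a sequence of modes of at most the optimal cost on which all deadlines are met, provided that the speeds are multiplied by $1+\varepsilon$.

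Corollary 1 identifies an infimum, and it remains open whether the factor 2 itself is attainable for $q=1$ and $d\ge2$. Our algorithms rely on the fact that a path meets the periods in order. In particular, they do not address the question of Horváth and Kis [13] on fully polynomial schemes for spanning trees.
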